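# Feature weighting with a reproducing population: convergence to the Nash bargaining solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary feature weighting treats the columns of a data matrix as genes and its rows as organisms, but lets only the genes evolve. We ask what happens when the organisms also reproduce, in proportion to the fitness the method assigns them. For every data matrix, every interior initial state and every step size $h\le 2/3$, we prove that the coupled discrete-time system converges and that the mean organism tends to the Nash bargaining solution among the features. The limiting weights form the only rule that agrees with the known formula on single rows and is unaffected by new rows that do not beat the winner.

**Keywords:** feature weighting, replicator dynamics, Nash bargaining, rank reversal.

## 1 Introduction, the question, and main results

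Ranking alternatives by a weighted sum requires weights, and often the only source for them is the table of alternatives itself.

Daniilidis, Domínguez Corella and Wissgott [6], building on [11], obtain such weights from a replicator-type dynamic and prove that it converges. They interpret each alternative as an organism and its weighted score as its fitness. Yet this fitness never produces offspring: the worst row counts in the column averages as much as the best one, forever. We ask whether the method still converges when fitter rows become more frequent, and what it then computes.

This section sets up the question and states the answer. Section 2 contains the proofs, Section 3 revisits the data set of [6], and Section 4 discusses the dynamics and earlier work.

### 1.1 The data problem with a variable population

Let $\Phi\in[0,1]^{n\times m}$, $m\ge2$, be a normalized data matrix with rows $\Phi_1,\dots,\Phi_n$, larger entries being better. The normalization is regarded as fixed. We assume that no row is zero, since such a row would die out in one generation. Let $\mathcal C$ be the convex hull of the rows. We write $\mathcal K^{m-1}$ for the standard simplex of $\mathbb R^m$ and $\mathcal K^{m-1}_+$ for its relative interior.

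A *population* is a vector $p\in\mathcal K^{n-1}$, and its *mean organism* is $u=\Phi^{\top}p\in\mathcal C$. Under weights $\gamma\in\mathcal K^{m-1}$, row $i$ has fitness $\Phi_i\cdot\gamma$. Averaging the dominant and balanced strategies of [6, Section 4] over $p$ gives the update indices
$$
\Delta_j(\gamma,u):=-\gamma_j\Big(u_j+\frac12\Big)+\frac2m\,u\cdot\gamma .
$$
In [6], the population is uniform and frozen, so $u$ is the vector $\widetilde\Phi$ of column averages. The weights then converge to $\Gamma(\widetilde\Phi)$, where
$$
\Gamma_j(u):=\frac{(u_j+1/2)^{-1}}{\sum_{s=1}^m (u_s+1/2)^{-1}} .
$$

**Example 1.** For the rows $(1,0)$ and $(0,0.9)$, these weights are $(19/39,20/39)$, and the first row wins. If the first row is listed twice, they become $(24/59,35/59)$, and it loses.

### 1.2 Algorithm and convergence results

In each generation we perform one step of the algorithm of [6], followed by one round of proportional selection.

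**Algorithm 1.** Given $\gamma^0\in\mathcal K_+^{m-1}$ and $p^0\in\mathcal K_+^{n-1}$, set for $k=0,1,2,\dots$
$$
u^k=\Phi^\top p^k,\qquad
\gamma_j^{k+1}=\frac{\gamma_j^k\big(1+h\Delta_j(\gamma^k,u^k)\big)}{\sum_{s}\gamma_s^k\big(1+h\Delta_s(\gamma^k,u^k)\big)},\qquad
p_i^{k+1}=p_i^k\,\frac{\Phi_i\cdot\gamma^{k+1}}{u^k\cdot\gamma^{k+1}} .
$$

Put $\varrho(\gamma):=\max_{j,l}\gamma_j/\gamma_l$ and $\mathcal R:=\{\gamma\in\mathcal K^{m-1}_+:\varrho(\gamma)\le3\}$. Throughout, we assume one of the following:

- **(H1)** $0<h\le 2/3$;
- **(H2)** $0<h\le m/17$ and $\gamma^0\in\mathcal R$ (for instance, $\gamma^0$ is uniform).

**Remark 1.** The theorem of [6] requires $h<h_0:=\big(\frac12+(1-\frac2m)\max_j\widetilde\Phi_j\big)^{-1}$. Thus (H1) describes exactly the step sizes it admits for all data matrices at once. The constant $2/3$ cannot be raised in a statement about all data and all initial states. Indeed, let $h>2/3$, let $m$ be large and let the first column consist of ones. For $\gamma$ near the first vertex we have $1+h\Delta_1<0<1+h\Delta_2$, so the update leaves the simplex.

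**Lemma 1 (Well-posedness and trapping).** *Algorithm 1 is well defined and remains in $\mathcal K^{m-1}_+\times\mathcal K^{n-1}_+$. There is $\lambda\in(0,1)$ such that*
$$(\varrho(\gamma^{k+1})-3)_+\le\lambda\,(\varrho(\gamma^k)-3)_+\qquad\text{for all }k.$$
*In particular, $\mathcal R$ is forward invariant.*

Let $u^*$ be the unique maximizer over $\mathcal C$ of the product $\prod_j(u_j+1/2)$. This is the Nash bargaining solution [9] when the features are the players, lotteries over rows are the possible agreements, and the disagreement point is $(-\frac12,\dots,-\frac12)$. Set
$$
\gamma^*:=\Gamma(u^*),\qquad r^*:=u^*\cdot\gamma^*>0,\qquad \mathcal P^*:=\{p\in\mathcal K^{n-1}:\Phi^\top p=u^*\}.
$$

**Lemma 2 (Uninvadability).** *A point $u\in\mathcal C$ equals $u^*$ if and only if $\Phi_i\cdot\Gamma(u)\le u\cdot\Gamma(u)$ for all $i$. Consequently $d(u):=r^*-u\cdot\gamma^*\ge0$ on $\mathcal C$, and $\Phi_i\cdot\gamma^*=r^*$ whenever $p_i^*>0$ for some $p^*\in\mathcal P^*$.*

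Write $\mathrm{KL}$ for the relative entropy. The Lyapunov function of [6], centered at the new equilibrium, is $V(\gamma):=\mathrm{KL}(\gamma^*\|\gamma)$. Neither $V$ nor the Nash product is monotone along Algorithm 1 (Section 4.1). To replace them, let $\phi(t):=t-1-\log t$ and
$$
H(\gamma):=\Big(\frac1m\sum_j\frac{\gamma_j^*}{\gamma_j}\Big)^{-1},\qquad
G(\gamma):=\frac1m\sum_j\log\frac{\gamma_j}{\gamma_j^*}-\log H(\gamma).
$$
Thus $G\ge0$ compares the geometric and harmonic means of the ratios $\gamma_j/\gamma_j^*$. For $p^*\in\mathcal P^*$, define
$$
L(\gamma,p):=2r^*\,\mathrm{KL}(p^*\|p)+\Big(\frac{2m}h-2\Big)G(\gamma)+(1+2r^*)\,\phi\big(H(\gamma)\big)\ \ge 0 .
$$

**Proposition 1 (Lyapunov inequality).** *If $\gamma^k\in\mathcal R$, then*
$$
L(\gamma^{k+1},p^{k+1})\le L(\gamma^k,p^k)-\frac1{50}V(\gamma^{k+1})-\frac23\,d(u^k).
$$

The old Lyapunov function therefore reappears as a dissipation rate of the new one. This leads to the main result.

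**Theorem 1 (Convergence to the bargaining solution).** *Every sequence generated by Algorithm 1 has the following properties.*

*(a) $\gamma^k\to\gamma^*$ and $u^k\to u^*$.*

*(b) $p^k$ converges to a point $p^\infty\in\mathcal P^*$ whose support contains the support of every element of $\mathcal P^*$.*

*(c) $p_i^{k+1}/p_i^k\to\Phi_i\cdot\gamma^*/r^*$ for every $i$. In particular, rows with score below $r^*$ die out geometrically.*

*(d) If $\gamma^0$ and $p^0$ are uniform, then*
$$\sum_{k\ge1}\|\gamma^k-\gamma^*\|_1^2\le 100\Big(2\log n+\frac mh\Big).$$

No rank or genericity assumption is made, and $\mathcal P^*$ may be a continuum. With $h=m/17$, part (d) shows that the $\ell^1$ error exceeds $\varepsilon$ in at most $(200\log n+1700)/\varepsilon^2$ generations, whatever the number of features.

Reproduction also removes the defect seen in Example 1, and it does so in the only possible way. Call a *weighting rule* any map $\omega$ from finite nonempty multisets of nonzero rows in $[0,1]^m$ to $\mathcal K^{m-1}$.

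**Corollary 1 (Characterization of the limiting weights).** *The map $\Phi\mapsto\lim_k\gamma^k$ is the only weighting rule such that:*

*(i) $\omega(\{v\})=\Gamma(v)$ for every single row $v$, as in [6];*

*(ii) adding a row $v$ with $v\cdot\omega(\Phi)\le\max_i\Phi_i\cdot\omega(\Phi)$ does not change the weights.*

*In particular, adding or deleting a duplicate or a dominated row changes no other score.*

## 2 Proofs

Operations on vectors of $\mathbb R^m$ are taken coordinatewise, and $\langle\xi\rangle:=\frac1m\sum_j\xi_j$. We write $(\gamma,p,u)$ for one generation and use primes for the next. Set
$$
g:=m\gamma,\quad b:=1+2u,\quad Y:=bg,\quad \bar Y:=\langle Y\rangle,\quad \delta:=Y-\bar Y,\quad S:=\frac{2m}h-2 .
$$
Then $\langle g\rangle=1$, $b\in[1,3]^m$ and $\bar Y\in[1,3]$. Direct substitution gives $1+h\Delta_j=\frac h{2m}f_j$, where
$$
f:=S+2\bar Y-Y=\bar f-\delta,\qquad \bar f:=\langle f\rangle=S+\bar Y .
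$$
So $g'$ is proportional to $gf$. We have $S\ge3m-2$ under (H1), and $S\ge32$ under (H2).

Put $g^*:=m\gamma^*$, $b^*:=1+2u^*$ and $R:=1+2r^*\in(1,3]$. The vector $b^*g^*$ is constant with mean $R$, so
$$
b_j^*g_j^*=R,\qquad R/3\le g_j^*\le R. \tag{1}
$$

We shall use the following facts, valid for $t>0$:
$$
\frac{(t-1)^2}{2\max(1,t)}\le\phi(t)\le\frac{(t-1)^2}{2\min(1,t)},\qquad
\phi(t)\ge\frac{3(t-1)^2}{4t+2},\qquad \phi(t)+\phi(1/t)=\frac{(t-1)^2}t. \tag{2}
$$
The first follows from $\phi(t)=\int_1^t\frac{s-1}s\,ds$. For the second, $(4t+2)\phi(t)-3(t-1)^2$ vanishes with its derivative at $1$ and has second derivative $2(1-1/t)^2$.

We also use Kantorovich's inequalities: if $\xi>0$ and $\max\xi\le\kappa\min\xi$, then both $\langle\xi\rangle\langle1/\xi\rangle$ and $\langle\xi^2\rangle/\langle\xi\rangle^2$ are at most $(1+\kappa)^2/(4\kappa)$. By Cauchy–Schwarz, $1/H(\gamma)=\langle g^*/g\rangle\ge\langle\sqrt{g^*}\rangle^2$. Taking $\kappa=3$ and $\kappa=\sqrt3$, we get
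$$
\langle 1/g\rangle\le\tfrac43\quad\text{on }\mathcal R,\qquad H(\gamma)\le\tfrac12+\tfrac1{\sqrt3}<1.08\quad\text{on }\mathcal K_+^{m-1}. \tag{3}
$$

### 2.1 Proof of Lemma 1

We argue by induction on the generation. Let $j\ne l$. Under (H1), $Y_j+Y_l\le3m\le S+2$. Under (H2), with $\gamma\in\mathcal R$, we have $Y_j+Y_l\le18\le S+2$. In both cases $f_l\ge Y_j>0$. Hence $\gamma'$ is positive, and so is $p'$ because no row vanishes. Moreover,
$$
\frac{g_j'}{g_l'}=\frac{g_jf_j}{g_lf_l}=(1-\vartheta)\frac{g_j}{g_l}+\vartheta\,\frac{b_l}{b_j},\qquad \vartheta:=\frac{Y_j}{f_l}\in(0,1]. \tag{4}
$$
Since $b_l/b_j\le3$, this gives $\varrho(\gamma^k)\le\varrho_0:=\max\{3,\varrho(\gamma^0)\}$ for all $k$. Then $Y_j\ge1/\varrho_0$ and $f_l\le S+6$, so (4) proves the claim with $\lambda=1-1/(\varrho_0(S+6))$. ∎

### 2.2 Proof of Lemma 2

The function $\sum_j\log(u_j+1/2)$ is strictly concave, and its gradient is a positive multiple of $\Gamma(u)$. The stated inequalities are its first-order optimality conditions on $\mathcal C$. The other two claims follow by averaging them at $u=u^*$. ∎

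### 2.3 Proof of Proposition 1

There are four steps. Step 1 bounds the increment of $L$ by an error $E$ minus a dissipation $A$. Step 2 bounds $A$ from below. Steps 3 and 4 show that $E\le\frac{23}{24}A$.

Write $H,G$ for the values at $\gamma$ and $H',G',V'$ for the values at $\gamma'$. Set
$$
z:=H'g^*/g',\qquad \zeta:=z-1,\qquad F:=\langle zf\rangle,\qquad q:=f/F .
$$
Then $\langle\zeta\rangle=0$. The vectors $qz$ and $Hg^*/g$ are proportional and both have mean one, so
$$
qz=Hg^*/g. \tag{5}
$$
It follows from (5) and the definitions that
$$
G'=-\langle\log z\rangle=\langle\phi(z)\rangle,\quad G'-G=\langle\log q\rangle,\quad \langle g^*/z\rangle=\frac1{H'},\quad V'=\langle g^*\log z\rangle-\log H'. \tag{6}
$$

**Step 1.** (*The increment of $L$.*) We claim that, whether or not $\gamma\in\mathcal R$,
$$
L(\gamma',p')-L(\gamma,p)\le E-A-2H\,d(u), \tag{7}
$$
where
$$
E:=\frac{\langle\zeta\delta^2\rangle}F-S\langle\phi(q)\rangle,\qquad A:=RG'+V'-R\phi(H').
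$$

Proportional selection is unchanged if $g'$ is replaced by a positive multiple. We choose the multiple $gq=Hg^*/z$, which will make the first-order terms cancel. Thus
$$
\mathrm{KL}(p^*\|p')-\mathrm{KL}(p^*\|p)=\log\frac{\langle ugq\rangle}{r^*}-\sum_ip_i^*\log\frac{\langle\Phi_i\,g^*H/z\rangle}{r^*}.
$$
Apply $\log t\le t-1$ to the first term. If $p_i^*>0$, then $\langle\Phi_ig^*\rangle=r^*$ by Lemma 2, and Jensen's inequality bounds the $i$-th logarithm from below by $\langle\Phi_ig^*\log(H/z)\rangle/r^*$. Multiply by $2r^*=R-1$, and use $2u=b-1$, $2u^*g^*=R-g^*$ and (6). This gives
$$
\begin{aligned}
2r^*\big[\mathrm{KL}(p^*\|p')-\mathrm{KL}(p^*\|p)\big]
&\le\langle(b-1)gq\rangle-(R-1)-\big\langle(R-g^*)\log(H/z)\big\rangle\\
&=\langle Yq\rangle-\frac H{H'}-(R-1)(1+\log H)-RG'-V'-\log H'\\
&=\langle Yq\rangle-RH+R\phi(H)-\phi(H/H')-RG'-V'.
\end{aligned}\tag{8}
$$

Next, split $\langle Yq\rangle=\langle Yqz\rangle-\langle Yf\zeta\rangle/F$. By (5),
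$$\langle Yqz\rangle=H\langle bg^*\rangle=RH-2Hd(u).$$
Also $Yf=(\bar Y+\delta)(\bar f-\delta)=\bar Y\bar f+S\delta-\delta^2$ and $\langle\zeta\delta\rangle=\bar f-F$. Hence
$$
\langle Yq\rangle-RH=-2Hd(u)-S\langle q-1\rangle+\langle\zeta\delta^2\rangle/F .
$$
Insert this into (8) and add $S(G'-G)=S\langle\log q\rangle$ and $R\phi(H')-R\phi(H)$. Dropping the term $-\phi(H/H')\le0$, we obtain (7).

From now on $\gamma\in\mathcal R$, and therefore $\gamma'\in\mathcal R$.

**Step 2.** (*The dissipation.*) Let $D:=\langle\zeta^2/\max(1,z)\rangle$. We claim that
$$
A\ge0.48\,V'\qquad\text{and}\qquad A\ge0.48\,RD. \tag{9}
$$
Put
$$M:=\langle R\phi(z)+g^*\phi(1/z)\rangle,\qquad W:=\big\langle g^*\big(\phi(z)+\phi(1/z)\big)\big\rangle=\langle g'\zeta^2\rangle/H'.$$
By (1), $W\le M$. By (6), $V'=\langle g^*\phi(1/z)\rangle-\phi(1/H')$. Thus $V'\le M$ and
$$A=M-R\phi(H')-\phi(1/H').$$

Since $H'-1=\langle g'\zeta\rangle=\langle(g'-\frac34)\zeta\rangle$, Cauchy–Schwarz and (3) give
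$$
(H'-1)^2\le\Big(1-\frac32+\frac9{16}\langle1/g'\rangle\Big)\langle g'\zeta^2\rangle\le\frac{H'W}4 .
$$
Using $R\le3$, (2) and (3), we deduce
$$
R\phi(H')+\phi(1/H')\le\big(1+\max(1,H')\big)\frac{(H'-1)^2}{H'}\le0.52\,W .
$$
Hence $A\ge M-0.52W\ge0.48M\ge0.48V'$.

For the second claim, write
$$
M-0.52W=\big\langle(R-0.52g^*)\phi(z)+0.48g^*\phi(1/z)\big\rangle .
$$
For fixed $z_j$, the $j$-th term is affine in $g_j^*\in[0,R]$. Its values at the endpoints are $R\phi(z_j)$ and $0.48R\zeta_j^2/z_j$. By (2), both are at least $0.48R\zeta_j^2/\max(1,z_j)$. This proves (9).

**Step 3.** (*Bounds on a single update.*) Let $m\ge3$. We claim that, for every $j$,
$$
f_j\ge\min\{2m,25\}\quad\text{and}\quad \delta_j\le\tfrac8{15}f_j; \tag{10}
$$
$$
\tfrac{m-1}m\,\delta_j^2\le\tfrac23Sg_j\quad\text{if }\delta_j\ge0; \tag{11}
$$
$$
\delta_j^2\le\big(4-\tfrac8{3m}\big)R\quad\text{if }\delta_j<0. \tag{12}
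$$

Since $\gamma\in\mathcal R$, we have $g_j\le\frac{3m}{m+2}$ and $\ell:=\min_jg_j\ge\frac m{3m-2}$. From $\bar Y\ge1+(Y_j-g_j)/m$ and $Y_j\le3g_j$ we get
$$
\delta_j\le\Big(3-\frac2m\Big)g_j-1\le\frac{8(m-1)}{m+2},\qquad
f_j\ge S+2-\Big(3-\frac4m\Big)g_j\ge S+2-\frac{9m-12}{m+2}.
$$
If $S\ge32$, then $f_j\ge25$ and $\delta_j\le8$. If $S\ge3m-2$, then
$$f_j\ge2m+\frac{(m-3)(m-4)}{m+2}\ge2m,\qquad \frac{\delta_j}{f_j}\le\frac{4(m-1)}{m(m+2)}\le\frac8{15}.$$
This proves (10).

The function $t\mapsto((3-\frac2m)t-1)^2/t$ increases where $(3-\frac2m)t\ge1$. So for $\delta_j\ge0$,
$$
\frac{m-1}m\cdot\frac{\delta_j^2}{g_j}\le\frac23\cdot\frac{32(m-1)^3}{m^2(m+2)} .
$$
The last fraction is at most $32$. It is also at most $3m-2$, because for $m=3+t$,
$$m^2(m+2)(3m-2)-32(m-1)^3=3t^4+8t^3+2t^2+24t+59.$$
This proves (11).

For (12) we use the optimality of $u^*$. By Lemma 2 and (1),
$$R\ge\langle bg^*\rangle\ge1+\tfrac R3(\langle b\rangle-1),$$
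that is, $3-\langle b\rangle\ge3/R-1$. Therefore $\bar Y=3-\langle(3-b)g\rangle\le3-\ell(3/R-1)$, and
$$-\delta_j\le\bar Y-\ell\le3(1-\ell/R).$$
Since $t(1-t)^2\le4/27$ on $[0,1]$, a negative $\delta_j$ satisfies $\delta_j^2\le4R/(3\ell)$. The lower bound on $\ell$ gives (12).

**Step 4.** (*The error.*) We claim that
$$E\le0.46\,RD. \tag{13}$$
If $m=2$, then $\delta^2$ is constant, so $\langle\zeta\delta^2\rangle=0$ and $E\le0$. Let $m\ge3$, so that $S\ge7$.

We first estimate the negative part of $E$. Put $w:=f/\bar f$ and $x:=\langle\phi(w)\rangle=-\langle\log w\rangle$. By (10), $w_j=f_j/(f_j+\delta_j)\ge15/23$. Also $w_j\le(S+2\bar Y)/(S+\bar Y)\le13/10$. Hence
$$x\le\max\{\phi(15/23),\phi(13/10)\}<0.08.$$
The function $t\mapsto t\langle\phi(f/t)\rangle$ is minimal at the geometric mean $t=\bar fe^{-x}$ of $f$. Therefore
$$F\langle\phi(q)\rangle\ge\bar f(1-e^{-x})\ge\bar fx(1-x/2)\ge0.96\,\bar fx.$$
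Applying the second inequality of (2) to each $\phi(w_j)$, we obtain
$$
FE\le\big\langle\delta^2(\zeta-\tau)\big\rangle,\qquad \tau_j:=\frac{1.44\,S}{2f_j+\bar f}=\frac{1.44\,S}{3f_j+\delta_j}. \tag{14}
$$
From (10) and $2f_j+\bar f\le3S+15$ we get
$$\tau_jf_j\ge0.4\,S,\qquad\tau_j\ge1/4. \tag{15}$$

Next, let $J:=\{j:\zeta_j>0\}$. If $J$ is empty, then $E\le0$ by (14). Otherwise, $\langle\zeta\rangle=0$ and Cauchy–Schwarz give
$$\sum_{j\notin J}\zeta_j^2\ge\frac1{m-1}\Big(\sum_{j\in J}\zeta_j\Big)^2\ge\frac1{m-1}\sum_{j\in J}\zeta_j^2.$$
Hence
$$
mD\ge\sum_{j\in J}\psi_j,\qquad\psi_j:=\zeta_j^2\Big(\frac1{z_j}+\frac1{m-1}\Big).
$$
In view of (14), it suffices to prove
$$
\delta_j^2(\zeta_j-\tau_j)\le0.46\,FR\,\psi_j\qquad\text{whenever }\zeta_j>\tau_j. \tag{16}
$$

*Case $\delta_j\ge0$.* By (1) and (5), $FR\ge Fg_j^*=g_jf_jz_j/H$. Moreover,
$$z_j\psi_j\ge\tfrac m{m-1}\zeta_j^2\ge\tfrac{4m}{m-1}\tau_j(\zeta_j-\tau_j).$$
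Using (3), (15) and (11), we find
$$
FR\,\psi_j\ge\frac{1.6}{1.08}\cdot\frac m{m-1}\,Sg_j(\zeta_j-\tau_j)\ge\frac{20}9\,\delta_j^2(\zeta_j-\tau_j).
$$
Since $9/20<0.46$, (16) follows.

*Case $\delta_j<0$.* The inequalities $(3\zeta_j-2)^2\ge0$ and $(2\zeta_j-1)^2\ge0$ can be rewritten as
$$\zeta_j^2/z_j\ge\tfrac{16}{25}\big(\zeta_j-\tfrac14\big),\qquad \zeta_j^2\ge\zeta_j-\tfrac14.$$
With (15), they give $\psi_j\ge(\frac{16}{25}+\frac1{m-1})(\zeta_j-\tau_j)$. Now $F$ is a weighted average of the coordinates of $f$. By (10) and (12), it remains to check that
$$
4-\frac8{3m}\le0.46\,\min\{2m,25\}\Big(\frac{16}{25}+\frac1{m-1}\Big).
$$
For $m=3$, the two sides are $28/9<3.12$ and $3.1464$. For $m=4$, the left side is $10/3$ and the right side exceeds $3.58$. For $m\ge5$, the right side is at least $0.46\cdot8.9>4$. This proves (16), and hence (13).

Finally, (9) and (13) give $E-A\le-A/24\le-V'/50$. On $\mathcal R$ we have $g\ge1/3$, so $H\ge1/3$. Therefore
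$$
\Psi(\gamma,u):=E-A-2Hd(u)+\frac{V'}{50}+\frac23d(u)\le0\qquad\text{on }\mathcal R\times\mathcal C. \tag{17}
$$
Together with (7), this proves the proposition. ∎

### 2.4 Proof of Theorem 1

Fix $p^*\in\mathcal P^*$ and put $L_k:=L(\gamma^k,p^k)$. We first show that
$$
L_{k+1}\le L_k-\tfrac1{50}V(\gamma^{k+1})-\tfrac23d(u^k)+\varepsilon_k,\qquad \varepsilon_k\ge0,\quad\sum_k\varepsilon_k<\infty. \tag{18}
$$
If $\gamma^0\in\mathcal R$, this holds with $\varepsilon_k=0$.

Otherwise (H1) holds. The quantity $\Psi$ in (17) is a smooth function of $(\gamma,u)$ alone, so it is Lipschitz on the compact convex set $\{\varrho\le\varrho_0\}\times\mathcal C$. Mixing $\gamma$ with a proportion $\min\{1,(\varrho(\gamma)-3)_+/2\}$ of the uniform vector produces a point of $\mathcal R$. By (17) and Lemma 1, there are thus constants $C_1,C_2$ with
$$\Psi(\gamma^k,u^k)\le C_1(\varrho(\gamma^k)-3)_+\le C_2\lambda^k.$$
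Since (7) holds outside $\mathcal R$ as well, (18) follows.

As $L_k\ge0$, inequality (18) implies that $L_k$ converges and that $\sum_kV(\gamma^k)$ and $\sum_kd(u^k)$ are finite.

*(a)* Since $V(\gamma^k)\to0$, we have $\gamma^k\to\gamma^*$. The update rule then gives $f^k_j/f^k_l\to1$ for all $j,l$. The $f_j^k$ are bounded, so $Y^k_j-Y^k_l=f^k_l-f^k_j\to0$. Since $d(u^k)\to0$, we also have $\bar Y^k=1+2u^k\cdot\gamma^k\to R$. Thus $b_j^k=Y_j^k/g_j^k\to R/g_j^*=b_j^*$, that is, $u^k\to u^*$.

*(b)* By (a), $G(\gamma^k)\to0$ and $H(\gamma^k)\to1$. Hence $\mathrm{KL}(p^*\|p^k)$ has a finite limit for every $p^*\in\mathcal P^*$. Let $p^\infty$ be an accumulation point of $(p^k)$. It lies in $\mathcal P^*$ by (a). The sequence $\mathrm{KL}(p^\infty\|p^k)$ converges and tends to zero along a subsequence, so $p^k\to p^\infty$. If $p^*\in\mathcal P^*$ and $p_i^*>0$, the boundedness of $\mathrm{KL}(p^*\|p^k)$ forces $p_i^\infty>0$.

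*(c)* Pass to the limit in the update of $p$, using (a).

*(d)* For uniform initial data, $\varepsilon_k=0$, $\mathrm{KL}(p^*\|p^0)\le\log n$ and $H(\gamma^0)=1$. By Jensen's inequality and (3),
$$G(\gamma^0)=-\langle\log g^*\rangle\le\log\langle1/g^*\rangle\le\log\tfrac43<\tfrac12.$$
So $L_0\le2\log n+m/h$. Sum (18) and apply Pinsker's inequality $\|\gamma-\gamma^*\|_1^2\le2V(\gamma)$. ∎

### 2.5 Proof of Corollary 1

By Theorem 1 the limit is $\Gamma(u^*)$, which satisfies (i). Its top score is $r^*$. If $v\cdot\gamma^*\le r^*$, then $u^*$ satisfies the condition of Lemma 2 for the enlarged data set as well, which gives (ii).

Conversely, let $\omega$ satisfy (i) and (ii). Start from the single row $u^*\ne0$, with weights $\gamma^*$, and add the rows of $\Phi$ one at a time. Each scores at most $r^*$, so $\omega(\Phi\cup\{u^*\})=\gamma^*$. On the other hand, $u^*\in\mathcal C$ cannot beat the best row of $\Phi$ under any weights. Hence (ii) also gives $\omega(\Phi\cup\{u^*\})=\omega(\Phi)$.

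Finally, a duplicate or dominated row always satisfies the inequality in (ii). ∎

## 3 An illustrative example

Consider the 15 Vienna office listings of [6, Section 3], numbered as the rows of the matrix given there. The features are rent, size, rooms and balcony.

Listing 1 is ranked last and is dominated by listing 15. With a frozen population it still affects the order of the others. Deleting it changes the scores of listings 13 and 2 from $0.3007$ and $0.3001$ to $0.3002$ and $0.3026$.

The limit of Algorithm 1 can be certified without iterating. Take the twelfth row, $u=(0.1913,\,0.8326,\,1,\,1)$. Under $\Gamma(u)$ it scores $0.633$, listing 5 scores $0.557$, and all other listings score below $0.5$. By Lemma 2, $u^*=u$.

| Limiting weights | Rent | Size | Rooms | Balcony |
|---|---|---|---|---|
| Frozen population [6] | 0.212 | 0.211 | 0.240 | 0.338 |
| Reproducing population | 0.410 | 0.213 | 0.189 | 0.189 |

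Listing 12 takes over the population, and the frequency of the runner-up eventually shrinks by a factor of about $0.88$ per generation. The balcony is rare at first, but it spreads and loses its premium. The largest weight goes to rent, the feature in which the survivor is weakest. Deleting any of the other 14 rows of $\Phi$ leaves these weights unchanged.

## 4 Evolutionary interpretation and earlier work

### 4.1 A minimal example of overshooting

Identity (4) shows that the ratio $\gamma_j/\gamma_l$ is a moving average of the past values of $b_l/b_j$. Selection therefore responds to scarcity with a delay, and it can overshoot.

Let $\Phi$ be the $2\times2$ identity matrix, and set $x=\log(\gamma_1/\gamma_2)$ and $y=\log(p_1/p_2)$. The linearization at the equilibrium $x=y=0$ is
$$
x'=(1-h/2)\,x-(h/4)\,y,\qquad y'=y+x'.
$$
For $0<h\le2/3$ its eigenvalues are non-real, with modulus $\sqrt{1-h/2}$, so nearby orbits spiral inward. From a nearby state with $x=0\ne y$, the function $V$ increases. From one with $y=0\ne x$, the Nash product decreases.

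### 4.2 Scope of the results

The limit exists for all data, but it need not single out one row. All survivors share the top score and differ only in frequency. For the two rows of Example 1, $\gamma^*=(9/19,10/19)$ and $p^\infty=(19/36,17/36)$.

Two questions remain open. First, on a particular data set the algorithm may be well defined for step sizes covered by neither (H1) nor (H2), such as $h=1$ with $m=4$. We have not proved convergence there. Second, Theorem 1(d) bounds the number of inaccurate generations, but not the time of the last one.

### 4.3 Related literature

The closest work is [6], from which we take the gene update and the formula $\Gamma$. The population is explicitly kept fixed in [11]. The later paper [12] treats the same equilibrium through Lotka–Volterra systems and studies other strategies, and [10] applies the method to reranking. Both work with a fixed set of equally weighted rows. We know of no earlier analysis of the coupled system.

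If the weights are reset to $\Gamma(u^k)$ in every generation and $1/2$ is added to each fitness, the population update becomes Cover's algorithm for log-optimal portfolios [4], whose iterates converge by Csiszár and Tusnády [5]. The Jensen estimate in Step 1 and the accumulation-point argument in Theorem 1(b) come from that literature. There the objective increases at every step, a property that the delay destroys.

In ecology, an optimization principle for competitors with equilibrated resources goes back to MacArthur [8]. Global convergence with dynamic resources is known for continuous-time chemostat models [3]. Replicator dynamics driven by a running average were studied in continuous time by Krichene, Bayen and Bartlett [7], and the first two terms of $L$ are analogous to their energy function. These results do not cover Algorithm 1, whose steps have a fixed size and whose two updates have different state-dependent normalizations. The term $\phi(H)$ and the rescaling in Step 1 handle the normalizations, while Steps 3 and 4 handle the step size.

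Rank reversal caused by copies has been known in decision analysis since Belton and Gear [2]. Nash averaging [1] achieves invariance under redundant entries through the equilibrium of a zero-sum game. It may give a feature zero weight, whereas every coordinate of $\gamma^*$ is at least $1/(3m-2)$. The uniqueness argument in Corollary 1 adapts Nash's use of independence of irrelevant alternatives [9].

## References

1. D. Balduzzi, K. Tuyls, J. Perolat, T. Graepel: Re-evaluating evaluation. NeurIPS (2018).
2. V. Belton, T. Gear: On a short-coming of Saaty's method of analytic hierarchies. Omega 11 (1983).
3. N. Champagnat, P.-E. Jabin, S. Méléard: Adaptation in a stochastic multi-resources chemostat model. J. Math. Pures Appl. 101 (2014).
4. T. M. Cover: An algorithm for maximizing expected log investment return. IEEE Trans. Inform. Theory 30 (1984).
5. I. Csiszár, G. Tusnády: Information geometry and alternating minimization procedures. Statistics & Decisions, Suppl. 1 (1984).
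6. A. Daniilidis, A. Domínguez Corella, P. Wissgott: Feature weighting for data analysis via evolutionary simulation. arXiv:2511.06454.
7. W. Krichene, A. Bayen, P. Bartlett: Adaptive averaging in accelerated descent dynamics. NeurIPS (2016).
8. R. MacArthur: Species packing and competitive equilibrium for many species. Theor. Popul. Biol. 1 (1970).
9. J. F. Nash: The bargaining problem. Econometrica 18 (1950).
10. V. Shevchuk, C. U. Pérez Malla, P. Wissgott: Bias robustness of genetic multi-criteria sorting versus learned rankers under proxy skew and label contamination. arXiv:2610.14015.
11. P. Wissgott: Genetic AI: Evolutionary games for ab initio dynamic multi-objective optimization. arXiv:2501.19113.
12. P. Wissgott: Evolutionary data theory: On the similarities between data problems and evolutionary games. arXiv:2605.26685.
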